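# What depth is worth

Claude

*Autonomous unpublished manuscript*

## Abstract

A smooth list of halfspaces may have any depth and any weights. How much less error can it have than one halfspace? For every centered logconcave input distribution and arbitrary labels, the saving is at most a universal constant factor. On the Boolean cube, the factor can be exponential in the dimension. For normal inputs we obtain two algorithms which compete with the best list of any depth. The sequence of averages of Kaul and Gordon, run unmodified, comes within a constant factor using a nearly optimal amount of data. A second algorithm comes within any fixed factor $1+\gamma$ in polynomial time. This strictly strengthens the error guarantee of the known approximation schemes for halfspaces.

## 1. Introduction

A halfspace labels an input $x\in\mathbb R^n$ by $\operatorname{sgn}\langle w,x\rangle$, tossing a coin on the boundary. A smooth list (Kaul and Gordon, 2017) consults vectors $w_1,\dots,w_T$ in turn. Element $t$ returns $\operatorname{sgn}\langle w_t,x\rangle$ with probability $1-e^{-|\langle w_t,x\rangle|}$, and otherwise passes. If every element passes, the list tosses a coin. The error of a classifier is the probability that its output differs from the label $y\in\{-1,1\}$. Define

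$$\mathrm{opt}_{\rm half}=\inf_{\text{halfspaces}}\mathrm{err},\qquad \mathrm{opt}_{\rm list}=\inf_{\text{lists of any depth}}\mathrm{err}.$$

Halfspaces are limits of lists, so $\mathrm{opt}_{\rm list}\le\mathrm{opt}_{\rm half}$.

Kaul and Gordon train lists with the sequence of averages (SoA). Let $\hat{\mathbf E}$ denote the mean over $m$ examples. Starting from weights $p_0=1$, SoA with step size $\beta$ computes

$$v_k=\hat{\mathbf E}[p_k\,yx],\qquad w_{k+1}=\beta v_k/\|v_k\|,\qquad p_{k+1}=p_k\,e^{-|\langle w_{k+1},x\rangle|},\tag{1}$$

and stops early if $v_k=0$. They report experiments, but leave open any guarantee on its error. This paper asks how far apart the two optima can be, and how close an efficient algorithm can come to the smaller one. Three lines of earlier work are relevant.

*Averaging* returns the halfspace defined by $v_0$. For inputs uniform on the sphere, its error is $O(\mathrm{opt}_{\rm half}\sqrt{\log(1/\mathrm{opt}_{\rm half})})+\epsilon$ (Kalai et al., 2008).

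*Localization* concentrates on inputs near the current boundary. For isotropic logconcave inputs, it finds a halfspace with error $O(\mathrm{opt}_{\rm half})+\epsilon$ in polynomial time (Awasthi et al., 2017), and $\tilde O(n/\epsilon)$ data suffice (Shen, 2021). On the sphere, Daniely (2015) improved the ratio to any fixed $1+\gamma$. Diakonikolas et al. (2021a) did so for normal inputs while returning a halfspace. The benchmark in all these results is one halfspace.

*Polynomial regression* handles richer benchmarks under normal inputs, but its running time is $n^{\mathrm{poly}(1/\epsilon)}$ (Kalai et al., 2008; Pesenti et al., 2026). Other recent work treats functions of a bounded number of halfspaces (Tikhonov and Vasilyan, 2026; Diakonikolas et al., 2026). A smooth list may involve arbitrarily many, spanning all $n$ dimensions.

### 1.1 Our contributions

Throughout, $c$ and $C$ are positive universal constants which may change between lines, and $\asymp$ denotes equality up to such constants.

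*How much error can depth remove?* Let $q(x)$ be the probability that a list returns $-1$. Its *indecision* is $\alpha=\mathbf E\min(q,1-q)$. Whatever the labels are, its error is at least $\alpha$. For a unit vector $u$, let $d_u(x)$ be the probability that its output differs from $\operatorname{sgn}\langle u,x\rangle$.

**Theorem 1** *Let the inputs be logconcave with mean zero. For every smooth list there is a unit vector $u$ with $\mathbf E\,d_u\le C\alpha$. Consequently, for arbitrary labels,*

$$\mathrm{opt}_{\rm list}\le\mathrm{opt}_{\rm half}\le C\,\mathrm{opt}_{\rm list}.$$

When $\alpha$ is small, $u$ is the direction of a partial sum of the list's own vectors, chosen without looking at labels. It follows that the localization algorithms above compete with every smooth list, up to a constant factor. The statement resembles the stability theorems of Friedgut et al. (2002) and Mossel and Neeman (2015), though the proof uses neither.

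The constant cannot be 1, and the theorem fails badly on the cube.

**Theorem 2** *(a) For standard normal inputs in any dimension, some labels have $\mathrm{opt}_{\rm half}>\frac76\,\mathrm{opt}_{\rm list}$. (b) For uniform inputs on $\{-1,1\}^n$ with $n$ large, some labels have $\mathrm{opt}_{\rm half}\ge2^{-n}$ and $\mathrm{opt}_{\rm list}\le2^{-(1+c)n}$.*

*Does the sequence of averages compete with the best list?* It does for normal inputs, even though it never revises an element.

**Theorem 3** *Let the inputs be standard normal and the labels arbitrary. Run SoA on $m\ge3$ examples for $T$ iterations with $\beta=T^{-1/2}$. With probability at least $1-1/m$, the resulting list has error at most*

$$C\left(\mathrm{opt}_{\rm list}+\frac1{\sqrt T}+\frac{n\log^6m}{m}\right).$$

So $\tilde O(n/\epsilon)$ data and depth $O(1/\epsilon^2)$ give error $O(\mathrm{opt}_{\rm list})+\epsilon$. Even noiseless halfspaces need $\Omega(n/\epsilon)$ data when $n\ge2$ (Long, 1995).

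*Can the constant factor be avoided?* It can be brought arbitrarily close to 1, using a classifier which is not a list.

**Theorem 4** *Let the inputs be standard normal, the labels arbitrary, and $\gamma,\epsilon\in(0,1)$. There is an algorithm running in time $(n+1)^{\mathrm{poly}(1/\gamma)}\,\mathrm{poly}(1/\epsilon)$ which, with probability at least $9/10$, returns a classifier with error at most $(1+\gamma)\,\mathrm{opt}_{\rm list}+\epsilon$.*

By theorem 2(a), this bound can be smaller than the error of every halfspace. The case $\gamma=0$ needs $n^{\mathrm{poly}(1/\epsilon)}$ time for statistical query algorithms, already for halfspaces (Diakonikolas et al., 2021b).

Our proofs do not use the generalization or convergence theorems of Kaul and Gordon.

## 2. Smooth lists as paths

A list traces the polygonal path $0,\ w_1,\ w_1+w_2,\dots$. Parametrize it by arc length as $W_t$, for $0\le t\le\ell$. For an input $x$, put

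$$a_t=\langle\dot W_t,x\rangle,\qquad U_t=\int_0^ta_s\,ds=\langle W_t,x\rangle,\qquad H_t=\int_0^t|a_s|\,ds.$$

Write $a_\pm=\max(\pm a,0)$. Integrating over each segment shows that, for every $t$,

$$\mathbf P(\text{return }\pm1\mid x)=\int_0^\ell e^{-H_s}(a_s)_\pm\,ds+\tfrac12e^{-H_\ell}\ \ge\ \tfrac12e^{-H_t}(H_t\pm U_t).\tag{2}$$

This is the continuous form of the splitting identity of Kaul and Gordon (2017, theorem 4). Whenever a unit vector $u$ is fixed, we write $\xi=\langle u,x\rangle$ and $z=x-\xi u$.

### 2.1 On logconcave data, lists gain at most a constant factor

This section outlines the proof of theorem 1. All lemmas are proved in the appendix. A linear change of variables preserves both classes, so assume the inputs are isotropic.

The difference $H_t-|U_t|$ measures how much the list has contradicted itself. We watch it near the boundary of the running sum. For a small universal constant $\kappa$, define

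$$\Gamma(t)=\mathbf E\big[H_t\ \big|\ |U_t|\le\kappa\big].$$

This function is continuous, and $\Gamma(0)=0$. Let $S$ be the first time at which $\Gamma=2\kappa$, or $\ell$ if there is no such time. We round the list to $W_S$.

**Lemma 5** *Stops late: $\alpha\ge c/(1+S)$.*

Until time $S$, the path stays within a bounded distance of a ray. To state this, say that a function $N(x)=\sum_i|\langle v_i,x\rangle|$ has *weight* $\sum_i\|v_i\|$. Let $c_0$ be the constant of lemma 7 below.

**Lemma 6** *Nearly straight: there is a universal $C_1$ such that, if $S\ge C_1$, then $u=W_S/\|W_S\|$ is defined, and some $N$ of weight at most $c_0$ satisfies*

$$\big|H_t-t|\xi|\big|\le N\quad(0\le t\le S),\qquad U_t\operatorname{sgn}\xi\ge t|\xi|/C_1-N\quad(C_1\le t\le S).$$

Where $N$ and $\xi$ are bounded and $|\xi|\gg1/S$, the list therefore agrees with $u$ with constant probability. Any disagreement there counts toward indecision. The remaining danger is that the disagreement concentrates where $N$ is large.

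Call a function $G\ge0$ *planar* if it depends only on the projection of $x$ onto a subspace of dimension at most two, and $G(\lambda x)\le\lambda G(x)$ for all $\lambda\ge1$.

**Lemma 7** *Tilting: there is a universal $c_0>0$ with the following property. Let $G$ be a sum or integral of planar functions, and let $N$ have weight $A$. Then $\mathbf E[Ge^{-N}]\ge e^{-CA}\,\mathbf EG$. If $A\le c_0$, then also $\mathbf E[Ge^N]\le C\,\mathbf EG$.*

### 2.2 On the cube, lists can gain an exponential factor

Suppose the values of $|\langle w,x\rangle|$ have a wide multiplicative gap. A list can then use $w$ above the gap and a conflicting vector below it, with little indecision. Logconcavity forbids such gaps.

On the cube, the first element can dispose of every vertex outside a chosen subspace. So it suffices to find a subspace whose vertices have a gap.

**Lemma 8** *Lopsided circuit: if $k\ge1$ and $n\ge Ck$, there are vertices $x_{ij}\in\{-1,1\}^n$, for $1\le i\le6$ and $0\le j\le k$, with two properties. Their span contains no vertices except the $\pm x_{ij}$. Their only linear relation, up to scale, is $\sum_{i,j}2^jx_{ij}=0$.*

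## 3. The sequence of averages

This section outlines the proof of theorem 3. Let $u$ define the best halfspace, and set

$$\delta=\frac{n\log^5m}{m},\qquad\epsilon=\mathrm{opt}_{\rm half}+\beta+\delta\log m.$$

By theorem 1, it suffices to show $\mathbf E\,d_u\le C\epsilon$. We may assume $\epsilon$ is below any given constant, so $m$ is large. Let $v_k^\perp$ be the component of $v_k$ orthogonal to $u$, and write

$$\frac{v_k}{\|v_k\|}=\sigma_ku+h_k\ \ (h_k\perp u),\qquad\theta_k=\|h_k\|,\qquad\tau_k=1+k\beta,\qquad\nu_k=\epsilon^{3/4}\tau_k^{-1/4}+\sqrt{\delta/\tau_k}.$$

For a parameter $K\ge1$, say that step $k$ is *on course* if $v_k\ne0$, $\sigma_k\ge1/2$ and $\theta_k\le K\nu_k$.

The following lemmas hold on one event of probability at least $1-1/m$. They concern steps with $\tau_k\le\rho/\epsilon$, where $\rho>0$ is sufficiently small in terms of $K$. Their constants do not depend on $K$.

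**Lemma 9** *Forward progress: if all steps before $k$ are on course, then $\langle v_k,u\rangle\asymp\tau_k^{-2}$.*

This signal is weak. Mislabeled points can pull the average sideways by about $\epsilon$, which exceeds $\tau_k^{-2}$ long before the list has classified all but an $\epsilon$ fraction of the inputs. SoA survives because a tilted average removes weight unevenly, in a way that cancels the tilt.

**Lemma 10** *Restoring force: if all steps up to and including $k$ are on course, then*

$$\|v_{k+1}^\perp\|\le(1-c\beta\tau_k)\|v_k^\perp\|+C\beta\nu_k/\tau_k.$$

**Lemma 11** *Stays on course: for suitable universal $K$ and $\rho$, every step with $\tau_k\le\rho/\epsilon$ is on course.*

A step at angle $\theta_k$ misclassifies a wedge of mass $O(\theta_k)$, and returns there with probability only $O(\beta\theta_k)$. The total cost is $O(\beta\sum_k\theta_k^2)=O(\epsilon)$.

Normality cannot be weakened to logconcavity in theorem 3. For uniform inputs on $[-1,1]^2$ labeled by $\operatorname{sgn}(2x_1+x_2)$, the first average tends to $(11/24,\,1/6)$, which is not parallel to $(2,1)$. The average moves by at most $2t$ during the first $t$ units of path length. So SoA incurs constant error, although $\mathrm{opt}_{\rm list}=0$.

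## 4. Approaching the best list

The algorithm of theorem 4 follows Daniely (2015). It trusts a rough halfspace away from its boundary, and uses polynomial regression in a band around it. Daniely's analysis relies on two nearby halfspaces differing only in a thin wedge. A list can differ from a halfspace everywhere, so we need a substitute.

**Lemma 12** *Triangle inequality: every smooth list satisfies $q(x+x')\le q(x)+q(x')$.*

The proof realizes the list as a random ordering of space by Poisson hyperplanes. The construction is close to elimination by aspects (Tversky, 1972) and the Mondrian process (Roy and Teh, 2008). The inequality bounds $d_u$ by a smoothed copy of itself, to which hypercontractivity applies.

**Lemma 13** *Agreement far away: for standard normal inputs, if $\mathbf E\,d_u\le\eta$, then $\mathbf E[d_u^2\,\mathbf 1(|\xi|>J\eta)]\le C\eta J^{-3/5}$ for all $J>0$.*

**Lemma 14** *Low degree nearby: condition standard normal inputs on $|\xi|\le b$, where $b\le1$ or $b=\infty$. Let $\xi'$ be the increasing function of $\xi$ which is then standard normal. For every list and every $D\ge1$, the mean output $f=1-2q$ is within $CD^{-1/4}$, in $L_1$, of a degree-$D$ polynomial in $(\xi',z)$.*

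## 5. Conclusion

On centered logconcave inputs, depth lowers the error by at most a constant factor. On normal inputs, SoA is within a constant factor of the best list, and the remaining advantage of depth can be captured efficiently to any fixed ratio. Three questions remain.

*What is the best constant in theorem 1?* We have not optimized ours. It says nothing when the error is near $1/2$, as in the weak fits that Kaul and Gordon observed.

*What if the halfspaces have biases?* Like Kaul and Gordon, we use halfspaces through the origin. Our proofs need the density to be bounded below there.

*Is the triangle inequality enough?* We do not know whether theorem 1 extends to every $q$ which satisfies lemma 12 and $q(-x)=1-q(x)$.

## 6. Appendix

### 6.1 Proof of theorem 1

We use two standard facts.

- Every marginal of an isotropic logconcave distribution on at most three dimensions has density between $c\,\mathbf 1(\|x\|\le c)$ and $Ce^{-c\|x\|}$ (Lovász and Vempala, 2007; Klivans et al., 2009).
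- Under any logconcave distribution, every seminorm $H$ satisfies $\mathbf EH^2\le C(\mathbf EH)^2$ (Borell, 1974).

**Lemma 15** *Bands: let $\mathcal B=\{|\langle W,x\rangle|\le\kappa\}$ and $b=\min(1,\kappa/\|W\|)$. Let $v'$ be the component of a vector $v$ orthogonal to $W$. With constants independent of $\kappa$,*

$$\mathbf P(\mathcal B)\asymp b,\qquad\mathbf E\big[|\langle v,x\rangle|\ \big|\ \mathcal B\big]\ge c(\|v'\|+b\|v\|).$$

**Proof** The upper density bound gives $\mathbf P(\mathcal B)\le Cb$. Take a plane containing $W$ and $v$, with first axis along $W$. There $\mathcal B$ contains a rectangle $[-cb,cb]\times[-c,c]$ on which the marginal density is at least $c$. So $\mathbf P(\mathcal B)\ge cb$, and the conditional law dominates a constant multiple of the uniform law on the rectangle. Under that law, $\mathbf E|v_1x_1+v_2x_2|\ge\max_i\mathbf E|v_ix_i|$. When $n=1$, omit the second axis. ■

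#### Proof of tilting

It suffices to treat one planar $G$, defined on a subspace $\Pi$. For the second claim, convexity reduces us to $N=c_0|\langle v,x\rangle|$ with $v$ a unit vector. Use the marginal on $\Pi+\operatorname{span}(v)$, and take $c_0$ to be half the decay rate in the density bound. This gives

$$\mathbf E[Ge^N]\le C\int_\Pi G(x)e^{-c\|x\|}\,dx.$$

For $j\ge1$, planarity and the lower density bound give

$$\int_{\|x\|\le jc}G\le j^3\int_{\|x\|\le c}G\le Cj^3\,\mathbf EG.$$

Summing over annuli proves the second claim.

For general $A$, apply the second claim to $c_0N/A$. By Jensen's inequality, $N$ has mean at most $CA$ under the law tilted by $G$. A second use of Jensen's inequality proves the first claim. ■

#### Proof of nearly straight

Let $t\le S$, so that $\Gamma(t)\le2\kappa$. Apply lemma 15 to $W=W_t$ and $v=\dot W_s$, and integrate over $s\le t$. For some $C_0\ge1$ independent of $\kappa$,

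$$t\min(1,\kappa/\|W_t\|)\le C_0\kappa,\qquad\int_0^t\|P_{W_t^\perp}\dot W_s\|\,ds\le C_0\kappa,$$

where $P$ denotes orthogonal projection. Fix $\kappa$ by $C_0\kappa=\min(c_0,1)/2$, and put $C_1=2C_0$.

The first inequality gives $\|W_t\|\ge t/C_0$ for $1\le t\le S$, so $u$ is defined. Let $h_s=P_{u^\perp}\dot W_s$. The second inequality, at $t=S$, gives $\int_0^S\|h_s\|\,ds\le\min(c_0,1)/2$. Hence

$$|\langle W_t,u\rangle|\ge t/C_0-1\ge t/C_1\qquad(C_1\le t\le S).$$

This inner product is continuous and positive at $S$, so it is positive throughout $[C_1,S]$.

Take $N=\int_0^S(|\langle h_s,x\rangle|+\|h_s\||\xi|)\,ds$, which has weight at most $c_0$. Since $1-|\langle\dot W_s,u\rangle|\le\|h_s\|$, the integrand bounds $\big||a_s|-|\xi|\big|$. This proves the first claim. The second follows from $|U_t-\langle W_t,u\rangle\xi|\le N$. ■

#### Proof of stops late

Let $\mathbf E'$ condition on $|U_S|\le\kappa$. Since $\|W_S\|\le S$, this event has probability at least $c/(1+S)$. So it suffices to show $\mathbf E'\min(q,1-q)\ge c$. Write $H=H_S$.

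If $S=\ell$, then (2) and Jensen's inequality give the lower bound $\frac12\mathbf E'e^{-H}\ge\frac12e^{-2\kappa}$.

Otherwise $\mathbf E'H=2\kappa$, so $\mathbf E'(H-\kappa)_+\ge\kappa$. The conditional law is logconcave, so $\mathbf E'H^2\le C\kappa^2$. Apply (2), and then Jensen's inequality under the law tilted by $(H-\kappa)_+$:

$$\mathbf E'\min(q,1-q)\ge\tfrac12\mathbf E'\big[e^{-H}(H-\kappa)_+\big]\ge\tfrac12\kappa e^{-C\kappa}.\qquad■$$

#### Completing the proof

If $S<C_1$, then $\alpha\ge c$ by lemma 5, and any $u$ will do. Otherwise take $u$ and $N$ from lemma 6. Write $d=d_u$ and

$$G=\int_0^Se^{-t|\xi|}\,|a_t|\,\mathbf 1(a_t\xi<0)\,dt.$$

This is an integral of planar functions. By (2) and lemma 6,

$$e^{-N}G\le d\le e^N\big(G+e^{-S|\xi|}\big).$$

Lemma 7 therefore gives $\mathbf Ed\le C(\mathbf EG+1/S)$.

Call $x$ *near* if $S|\xi|<C_1(1+N)$. By lemma 7,

$$\mathbf P(\text{near})\le\mathbf E\,e^{1+N-S|\xi|/C_1}\le C/S.$$

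If $x$ is not near, then $t=C_1\max(1,(1+N)/|\xi|)$ lies in $[C_1,S]$. At that time, lemma 6 gives $U_t\operatorname{sgn}\xi\ge1$ and $H_t\le C(1+N+|\xi|)$. So $1-d\ge e^{-C(1+N+|\xi|)}$ by (2). Using $d\ge e^{-N}G$ and lemma 7 once more,

$$\alpha\ge\mathbf E[d(1-d)]\ge\mathbf E\big[d\,e^{-C(1+N+|\xi|)}\big]-\mathbf P(\text{near})\ge c\,\mathbf EG-C/S.$$

Thus $\mathbf Ed\le C(\alpha+1/S)\le C\alpha$, by lemma 5. The error of the halfspace is at most that of the list plus $\mathbf Ed$, and $\alpha$ is at most the error of the list. ■

### 6.2 Proof of theorem 2

#### Normal inputs

Take the labels $\operatorname{sgn}x_1$, and flip them on the band $|x_1|\le b$. Measure errors in units of the mass of this band, and let $b\to0$. As $M\to\infty$, the list $(2e_1/b,\,-Me_1)$ has limiting error

$$\int_0^1(1-e^{-2t})\,dt+\int_1^\infty e^{-2t}\,dt=\tfrac12+e^{-2}<0.64.$$

A halfspace at angle $\theta$ from $e_1$ disagrees with $\operatorname{sgn}x_1$ on mass $\theta/\pi$. So the best one has $\theta<\pi/2$ and $\tan\theta=rb$, with $r\ge0$ bounded. Condition on its other coordinate $Z\sim N(0,1)$. Its error is

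$$\tfrac12+\tfrac12\mathbf E\big|1-r|Z|\big|+o(1).$$

Let $a=\sqrt{2\ln2}$, so that $\mathbf E[|Z|\operatorname{sgn}(a-|Z|)]=0$. Bound the absolute value below by $(1-r|Z|)\operatorname{sgn}(a-|Z|)$. The limiting error is then at least $\mathbf P(|Z|<a)>0.76$, and $0.76/0.64>7/6$. ■

#### Proof of lopsided circuit

Let $\Omega$ be the set of $6\times(k+1)$ sign matrices $A$ whose column sums $s_0,\dots,s_k$ satisfy $\sum_j2^js_j=0$. Let $\mathcal L$ be the span of the entries $A_{ij}$, viewed as functions on $\Omega$. Draw $A$ from the equal mixture of two laws.

1. All column sums are zero.
2. Choose a parity at random. Independently for each $l<k$ of that parity, set $(s_l,s_{l+1})=(4,-2)$ with probability $1/2$. All remaining sums are zero.

Under both laws, the columns are independent and uniform given their sums. We claim that each $F\in\mathcal L$ other than the $\pm A_{ij}$ has $|F|\ne1$ with probability at least $1/800$.

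Under the first law, each column takes 20 values, and $F^2-1$ is a sum of functions of at most two columns. Suppose it is not identically zero there. Choose a maximal nonzero term in its orthogonal decomposition by sets of columns. However the other columns are fixed, the function of that term's columns is not identically zero. So $|F|\ne1$ with probability at least $1/400$ under the first law.

Suppose instead that $|F|=1$ throughout the support of the first law. The columns contribute independent symmetric summands. Exactly one is nonconstant, since two would produce at least three values. The others vanish, so their coefficients are constant within each column.

The remaining column $j$ carries a Boolean linear function on a slice. Such functions are classified (Filmus and Ihringer, 2019), and here the argument is short. Swapping two unequal entries shows that any two coefficients differ by $0$ or $1$. So the summand equals $\sum_{i\in I}A_{ij}$ on balanced columns, which forces $|I|\in\{1,5\}$. Therefore

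$$F=\pm A_{ij}+\sum_l\gamma_ls_l\quad\text{for some }i,\ j\text{ and coefficients }\gamma_l.$$

If $\gamma_{l+1}=2\gamma_l$ for all $l$, then $F=\pm A_{ij}$ on $\Omega$. Otherwise, under the second law, $\sum_l\gamma_ls_l\ne0$ with probability at least $1/4$. Given the sums, $A_{ij}$ takes each sign with probability at least $1/6$, and one of the signs then makes $|F|>1$. This proves the claim.

Similarly, a linear form which vanishes on $\Omega$ has constant coefficients $\gamma_l$ within columns, by the first law, and $\gamma_{l+1}=2\gamma_l$, by the second. So $\sum2^jA_{ij}=0$ is the only relation.

Let $r=\dim\mathcal L\le6(k+1)$. Choose $r$ matrices on which evaluation is injective on $\mathcal L$. At most $2^r$ functions are $\pm1$-valued on them. Draw $n-r\ge800r$ further matrices. With probability at least $1-(2/e)^r>0$, only the $\pm A_{ij}$ remain $\pm1$-valued. Let $x_{ij}$ list the values of $A_{ij}$ on the $n$ matrices. ■

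#### Uniform inputs on the cube

Take $k=\lfloor cn\rfloor$ in lemma 8. Choose $w$ orthogonal to the $x_{ij}$ and to no vertex outside their span. Label $\pm x_{ij}$ by $\pm1$, and every other vertex by $\operatorname{sgn}\langle w,x\rangle$.

Because of the relation, no vector has positive inner product with all the $x_{ij}$. Hence $\mathrm{opt}_{\rm half}\ge2^{-n}$.

Inner products with the $x_{ij}$ can be prescribed freely, subject to that one relation. Let $w'$ have inner product $k$ with $x_{1,0}$, inner product $-k2^{-k}$ with $x_{1,k}$, and zero with the rest. Let $w''$ have inner product 1 with all of them except $x_{1,0}$.

As $M\to\infty$, the list $(Mw,\,w',\,Mw'')$ errs only on $\pm x_{1,0}$ and $\pm x_{1,k}$. It does so with probabilities at most $e^{-k}$ and $k2^{-k}$ respectively. Thus $\mathrm{opt}_{\rm list}\le2^{1-n}(k+1)2^{-k}$. ■

### 6.3 Proof of theorem 3

Multiply each example $(x,y)$ by $\operatorname{sgn}\xi$. This does not change (1). Now $\xi\ge0$ is half-normal, $z$ is an independent standard normal in $u^\perp$, and $\mathbf P(y=-1)=\mathrm{opt}_{\rm half}$.

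Let $\bar z=(1,z)$, and let $\Lambda$ be a large constant times $\sqrt{\log m}$. For a subspace $V\ni u$ of dimension at most five, put $\zeta=1+\|P_Vx\|$.

**Lemma 16** *Typical sample: with probability at least $1-1/m$, the following hold.*

*(i) $\hat{\mathbf P}(y=-1)\le2\epsilon$, and every example has $\xi\le\Lambda$.*

*(ii) For $j\in\{0,1\}$ and $0\le s\le1/\delta$, in operator norm,*

$$\big\|(\hat{\mathbf E}-\mathbf E)[\xi^je^{-s\xi}\,\bar z\bar z^{\top}]\big\|\le C\sqrt\delta\,(1+s)^{-j-1/2}.$$

*(iii) For every $V$ and $b\ge0$,*

$$\hat{\mathbf E}[\zeta^8\,\mathbf 1(\zeta\le\Lambda,\ \xi\le b\zeta)]\le C(b+\delta),\qquad\Lambda^2\,\hat{\mathbf E}[\zeta^2\,\mathbf 1(\zeta>\Lambda)]\le C\delta.$$

**Proof** Part (i) follows from Chernoff's bound and normal tails. For the rest, let $\delta_0=n\log m/m$. We use two standard estimates.

- On a family of sets of VC dimension $O(n)$, with probability $1-m^{-2}$, every set satisfies $|\hat{\mathbf P}-\mathbf P|\le C(\sqrt{\delta_0\mathbf P}+\delta_0)$ (Boucheron et al., 2005, theorem 5.1).
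- Let $X_1,\dots,X_r\in\mathbb R^n$ be independent and $O(1)$-subgaussian, with $\mathbf EX_iX_i^\top=I$. With probability $1-2e^{-t}$, we have $\|\sum_i(X_iX_i^\top-I)\|\le C(\sqrt{r(n+t)}+n+t)$ (Vershynin, 2012, theorem 5.39).

For (ii), condition on the values of $\xi$ and sort the sample by them. Apply the second estimate to the vectors $\bar z$ in each prefix, and the first to the sets $\{\xi\le b\}$. Then $M(b)=(\hat{\mathbf E}-\mathbf E)[\mathbf 1(\xi\le b)\bar z\bar z^\top]$ satisfies

$$\|M(b)\|\le C\big(\sqrt{\delta_0\min(b,1)}+\delta_0\big)\quad\text{for all }b.$$

Let $\chi(b)=b^je^{-sb}$. For $s\ge1$, the matrix in (ii) is $-\int_0^\infty\chi'M\,db$, whose norm is at most $Cs^{-j}(\sqrt{\delta_0/s}+\delta_0)$. For $s<1$, integrate by parts on $[0,\Lambda]$, where $|\chi'|\le1$ and $\chi\le\Lambda$. This gives $C\Lambda\sqrt{\delta_0}$, plus at most $1/m$ from the population tail.

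For (iii), the sets $\{\zeta>t,\ \xi\le b\zeta\}$ are defined by boundedly many polynomial inequalities of bounded degree in $O(n)$ parameters. So they have VC dimension $O(n)$ (Goldberg and Jerrum, 1995), and satisfy $\hat{\mathbf P}\le2\mathbf P+C\delta_0$. Integrating against $8t^7\,dt$ on $[0,\Lambda]$ bounds the first quantity by

$$2\,\mathbf E[\zeta^8\,\mathbf 1(\xi\le b\zeta)]+C\Lambda^8\delta_0.$$

The expectation is at most $Cb$. This is trivial for $b>1/2$. For $b\le1/2$, the event implies $\xi\le2b(1+\|P_Vz\|)$, and $\xi$ is independent of $z$.

Finally, $\mathbf P(\zeta>\Lambda)\le1/m$, so for every $V$ at most $Cn\log m$ examples have $\zeta>\Lambda$. By the second estimate and a union bound, every subset of that size has $\|\sum x_ix_i^\top\|\le Cn\log^2m$. This gives the last inequality. ■

#### Estimates at one step

Suppose all steps before $k$ are on course and $\tau_k\le\rho/\epsilon$. We drop the subscript $k$. Let $a_j=\sigma_j\xi+\langle h_j,z\rangle$. With sums over $j<k$, put

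$$s=\beta\sum\sigma_j,\qquad\omega=\beta\sum h_j,\qquad L=\beta\sum\theta_j,\qquad Q=\beta\sum\theta_j^2,\qquad B=\beta\sum(a_j)_-.$$

Also put $\Delta=\langle\omega,z\rangle$ and $\phi=e^{-s\xi}$. Then $1+s\le\tau\le1+2s$, and the current weight is

$$p=e^{-H},\qquad H=s\xi+\Delta+2B\ge|s\xi+\Delta|.$$

The definition of $\nu$ gives $\tau\nu\le2\sqrt\rho$ and $\epsilon\le\rho^{1/4}\nu$. Since $\tau\le1/\epsilon\le m$,

$$Q\le CK^2\big(\epsilon^{3/2}\tau^{1/2}+\delta\log(e\tau)\big)\le CK^2\epsilon,\qquad\|\omega\|^2\le L^2\le\tau Q\le CK^2\rho.\tag{3}$$

So, for $\rho$ small in terms of $K$, we have $L\le1$ and $\beta,\delta,Q\le\nu$. If step $k$ is also on course, we have in addition

$$\tau\theta\le1,\qquad\tau\theta^2\le\nu,\qquad\theta\|\omega\|\le\nu.\tag{4}$$

From here on, no constant depends on $K$.

Let $V$ be spanned by $u$, $\omega$ and at most two more vectors. Put $r=\tau\xi/\zeta$ and $\psi=e^{-r/4}$. Since $\xi\le\zeta$ and $|\Delta|\le\zeta$, we have $r\le1+2s\xi$ and $r\le3+2H$. Therefore

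$$(1+r)^2\max(p,\phi)\le C\psi.\tag{5}$$

Taylor's theorem for $e^{-t}$, between $s\xi$ and $H$, gives

$$|p-\phi|\le\max(p,\phi)(|\Delta|+2B),\qquad|p-\phi+\phi\Delta|\le C\max(p,\phi)(\Delta^2+B).\tag{6}$$

The second bound uses the quadratic remainder when $B\le|\Delta|$, and the first bound when $B>|\Delta|$.

Call an example an *outlier* if $\zeta>\Lambda$. Let $\hat{\mathbf E}'$ be the sample mean with outliers counted as zero. We claim

$$\hat{\mathbf E}'[\psi\zeta^8]\le C/\tau,\qquad\hat{\mathbf E}'[\psi\zeta^2\,\mathbf 1(y=-1)]\le C\nu,\qquad\hat{\mathbf E}'[\zeta^2B]\le C\nu.\tag{7}$$

For the first, write $\psi=\frac14\int_0^\infty e^{-t/4}\,\mathbf 1(\xi\le t\zeta/\tau)\,dt$, and use (iii) with $\delta\le1/\tau$. The second follows from the first, (i), and Hölder's inequality with exponents $4$ and $4/3$.

For the third, let $\zeta_j\ge\zeta$ correspond to $V+\operatorname{span}(h_j)$. A step on course has $(a_j)_-\le\theta_j\zeta_j\,\mathbf 1(\xi\le2\theta_j\zeta_j)$. Split according to whether $\zeta_j\le\Lambda$, and use both parts of (iii):

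$$\hat{\mathbf E}'[\zeta^2(a_j)_-]\le C\theta_j(\theta_j+\delta).\tag{8}$$

Summing gives $\hat{\mathbf E}'[\zeta^2B]\le C(Q+\delta L)\le C\nu$.

#### Proof of forward progress

By (5) and (6),

$$|py-\phi|\,\xi\le\frac{C\zeta\psi}{\tau}\big(\|\omega\|\zeta+B+\mathbf 1(y=-1)\big).$$

We average this with (7). On outliers we instead use $|py-\phi|\,\xi\le C\zeta/\tau$ and (iii). Part (ii) compares $\hat{\mathbf E}[\phi\xi]$ with $\mathbf E[\phi\xi]$. Together these give

$$\big|\langle v_k,u\rangle-\mathbf E[\phi\xi]\big|\le C\tau^{-2}(\|\omega\|+\tau\nu).$$

Now $\mathbf E[\phi\xi]\asymp\tau^{-2}$, and $\|\omega\|+\tau\nu\le CK\sqrt\rho$ is as small as we please. ■

#### Proof of restoring force

Let $\mu=\mathbf E\phi$ and $\lambda=\mathbf E[\phi\xi]/\mu$. Both are $\asymp1/\tau$. Put $\tilde a=y(1-e^{-\beta|a|})/\beta$, so that $v_{k+1}=v_k-\beta\hat{\mathbf E}[p\tilde ax]$. Since $v_k^\perp=\hat{\mathbf E}[pyz]$,

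$$v_{k+1}^\perp=(1-\beta\sigma\lambda)v_k^\perp-\beta\hat{\mathbf E}[Fz],\qquad F=p(\tilde a-\sigma\lambda y).\tag{9}$$

We compare $F$ with its linearization

$$F^*=\phi\langle h,z\rangle+\sigma\phi(\xi-\lambda)(1-\Delta).$$

The choice of $\lambda$ makes $\mathbf E[\phi(\xi-\lambda)]=0$. So the accumulated drift $\omega$ cancels to first order, and $\mathbf E[F^*z]=\mu h$. By (ii) and (4),

$$\|\hat{\mathbf E}[F^*z]-\mu h\|\le C\nu/\tau.$$

It remains to bound $\hat{\mathbf E}[(F-F^*)\langle g,z\rangle]$ for an arbitrary unit vector $g\perp u$. Take $V=\operatorname{span}(u,\omega,h,g)$, so that $|\langle g,z\rangle|\le\zeta$. Expand

$$F-F^*=p(\tilde a-a)+\sigma\lambda p(1-y)+(p-\phi)\langle h,z\rangle+\sigma(\xi-\lambda)(p-\phi+\phi\Delta).$$

We have

$$|\tilde a-a|\le2|a|\,\mathbf 1(y=-1)+2a_-+\beta a^2,\qquad|a|+\xi+\lambda\le C\zeta(1+r)/\tau.$$

Combine these with (4), (5), (6), $\beta\le\nu$ and $\|\omega\|^2/\tau\le\nu$:

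$$\zeta|F-F^*|\le C\nu\psi\zeta^4+\frac{C\zeta^2}{\tau}\big(\psi\,\mathbf 1(y=-1)+B\big)+2\zeta a_-.$$

By (7), (8) and (4), each term has $\hat{\mathbf E}'$ at most $C\nu/\tau$.

For outliers, (i) gives $\tau\phi\xi\le\Lambda+1$, so $|F|+|F^*|\le C\Lambda\zeta/\tau$. By (iii), they contribute at most $C\delta/\tau$. Hence $\|\hat{\mathbf E}[Fz]-\mu h\|\le C\nu/\tau$.

Substitute $h=v_k^\perp/\|v_k\|$ into (9). Up to an error of norm $C\beta\nu/\tau$, the vector $v_k^\perp$ is multiplied by $1-\beta(\sigma\lambda+\mu/\|v_k\|)$. Lemma 9 and $\sigma\ge1/2$ give $\sigma\lambda+\mu/\|v_k\|\asymp\tau$. The multiplier is nonnegative because $\beta\tau\le\rho$. ■

#### Proof of stays on course

Suppose all steps before $k$ are on course, and let $R_j=\tau_j^2\|v_j^\perp\|/\nu_j$.

Initially $v_0^\perp=\hat{\mathbf E}z-2\hat{\mathbf E}[z\,\mathbf 1(y=-1)]$, and $\psi\ge e^{-1/4}$. So (ii), (iii) and (7) give $R_0\le C$.

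The quantity $\tau_j^2/\nu_j$ grows by a factor of at most $e^{3\beta}$ per step. By lemma 10, for $j<k$,

$$R_{j+1}\le e^{3\beta}\big((1-c\beta\tau_j)R_j+C\beta\tau_j\big).$$

There are $O(1/\beta)$ steps with $\tau_j\le6/c$, and $R_j$ stays bounded during them. Afterwards, the recursion implies

$$R_{j+1}\le(1-c\beta\tau_j/4)R_j+C\beta\tau_j\le\max(R_j,\,4C/c).$$

Thus $R_k\le C$. Lemma 9 now gives $v_k\ne0$, $\sigma_k>0$ and $\theta_k\le C'\nu_k$, with $C'$ independent of $K$.

Set $K=\max(C',1)$, and then choose $\rho$. Since $\theta_k\le2K\sqrt\rho\le1/2$, we also have $\sigma_k\ge1/2$. So step $k$ is on course. ■

#### Completing the proof

Assume $\epsilon\le\rho/4$, and let $k$ be the last step with $\tau_k\le\rho/\epsilon$. Then $k\le1/(\beta\epsilon)\le T$, and $s\ge k\beta/2\ge\rho/(4\epsilon)$.

Take a fresh input, with $\xi\ge0$ by symmetry. The list disagrees with $u$ only if one of its first $k$ elements returns $-1$, or all of them pass. So $d_u\le B+p$. Also

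$$\mathbf E(a_j)_-\le\mathbf E\big[|\langle h_j,z\rangle|\,\mathbf 1(\xi\le2|\langle h_j,z\rangle|)\big]\le C\theta_j^2,\qquad\mathbf Ep\le\mathbf Ee^{-|s\xi+\Delta|}\le C/s.$$

By (3), $\mathbf E\,d_u\le CQ+C/s\le C\epsilon$. ■

### 6.4 Proof of theorem 4

#### Proof of triangle inequality

For each element $t$, cut the real line at the points of an independent Poisson process of rate 1. Number the resulting intervals from left to right.

Give each of $x_0=0$, $x_1=x$ and $x_2=x+x'$ a string. Its $t$-th entry is the number of the interval containing $\langle w_t,x_i\rangle$, and its final entry is an independent uniform real. Order the strings lexicographically.

The $t$-th entries of $x_i$ and $x_j$ agree with probability $e^{-|\langle w_t,x_i-x_j\rangle|}$, independently over $t$. When they differ, their order is given by the sign of that inner product. So $x_i$ precedes $x_j$ with probability $q(x_i-x_j)$.

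If $x_2$ precedes $x_0$, then $x_1$ precedes $x_0$ or $x_2$ precedes $x_1$. A union bound finishes the proof. ■

#### Proof of agreement far away

By symmetry take $\xi>0$, where $d_u=q$. Let $t$ be uniform on $[\xi/4,3\xi/4]$, and let $Z$ be standard normal in $u^\perp$. Split

$$(\xi,z)=\big(t,\ \tfrac12z+\tfrac{\sqrt3}2Z\big)+\big(\xi-t,\ \tfrac12z-\tfrac{\sqrt3}2Z\big).$$

The two summands have the same law. Let $F_\xi(z)=\mathbf E_t\,d_u(t,z)$, and define $\mathcal TF(z)=\mathbf E_ZF(\frac12z+\frac{\sqrt3}2Z)$. Lemma 12 gives $d_u(\xi,\cdot)\le2\,\mathcal TF_\xi$.

Gaussian hypercontractivity states that $\|\mathcal TF\|_2\le\|F\|_{5/4}$ (Nelson, 1973). We have $0\le F_\xi\le1$. Comparing the density of $t$ with the normal density gives $\mathbf EF_\xi\le C\eta\,e^{9\xi^2/32}/\xi$. Hence

$$\mathbf E_z\,d_u(\xi,z)^2\le4(\mathbf EF_\xi)^{8/5}\le C(\eta/\xi)^{8/5}e^{9\xi^2/20}.$$

The normal density of $\xi$ absorbs the exponential. Integrating over $\xi>J\eta$ gives $C\eta J^{-3/5}$. ■

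#### Proof of low degree nearby

Use the coordinates $(\xi/b,z)$, or $(\xi,z)$ if $b=\infty$. The classifier is still a smooth list in these coordinates. Every unit linear form is logconcave with variance at least $c$, so it has density at most $C$.

Cut the path at length $L$, if it is longer. By (2) and Jensen's inequality, the $L_1$ change in $f$ is at most

$$\mathbf Ee^{-H_L}\le\frac1L\int_0^L\mathbf Ee^{-L|a_t|}\,dt\le C/L.$$

Prepending an element with inner product $a$ to a list with mean output $r\in[-1,1]$ gives mean output $\operatorname{sgn}(a)(1-e^{-|a|})+e^{-|a|}r$. This is 2-Lipschitz in $a$ and 1-Lipschitz in $r$. So the cut list is $2L$-Lipschitz.

When $b\le1$, the density of $\xi/b$ is at least $c$ on $[-1,1]$, so $\xi/b$ is a $C$-Lipschitz function of $\xi'$. In either case, the cut list is a $CL$-Lipschitz function of the standard normal vector $(\xi',z)$.

The Hermite weight of a function above degree $D$ is at most its mean squared gradient divided by $D$. Truncating the Hermite expansion therefore costs at most $CL/\sqrt D$. Take $L=D^{1/4}$. ■

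#### Completing the proof

We use the $L_1$ regression algorithm of Kalai et al. (2008). For any distribution, it runs in time $\mathrm{poly}((n+1)^D,1/\epsilon')$. With probability at least $0.99$, it returns a classifier with error at most $\frac12\min_{\deg P\le D}\mathbf E|y-P|+\epsilon'$.

First run the algorithm of Awasthi et al. (2017). By theorem 1, it returns a halfspace $u$ with $\mathrm{err}(u)\le C\,\mathrm{opt}_{\rm list}+\epsilon$. Estimate $\mathrm{err}(u)$ within $\epsilon$, and let $\eta$ be twice the estimate plus $3\epsilon$.

For the analysis, fix a list with mean output $f$ and $\mathrm{err}(f)\le\mathrm{opt}_{\rm list}+\epsilon\le\mathrm{err}(u)+\epsilon$. Then

$$\mathbf E\,d_u\le\mathrm{err}(f)+\mathrm{err}(u)\le\eta\le C(\mathrm{opt}_{\rm list}+\epsilon).$$

For a parameter $J\ge1$, let $b=J\eta$ if this is at most 1, and $b=\infty$ otherwise. The band $|\xi|\le b$ has probability between $c\epsilon$ and $J\eta$, so it can be sampled efficiently.

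Outside the band, predict $\operatorname{sgn}\xi$. By Cauchy–Schwarz and lemma 13, the excess error over the list is at most

$$\mathbf E\big[\mathbf 1(\operatorname{sgn}\xi\ne y)\,d_u\,\mathbf 1(|\xi|>b)\big]\le C\eta J^{-3/10}.$$

Inside the band, use degree-$D$ regression in $(\xi',z)$ with $\epsilon'=D^{-1/4}$. The conditional error of the list equals $\frac12\mathbf E|y-f|$ there. By lemma 14, the band contributes excess error at most $CJ\eta D^{-1/4}$.

Take $J=(C/\gamma)^{10/3}$ and $D=\lceil(CJ/\gamma)^4\rceil$, with $C$ large. The total excess is at most $\gamma(\mathrm{opt}_{\rm list}+\epsilon)$. The error is therefore at most $(1+\gamma)\,\mathrm{opt}_{\rm list}+2\epsilon$, and halving $\epsilon$ completes the proof. ■
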